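# WHEN IS OPTIMAL BANDWIDTH SELECTION POSSIBLE IN NONPARAMETRIC REGRESSION WITH ERRORS-IN-VARIABLES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterise the measurement error distributions for which the bandwidth of the deconvolution kernel regression estimator can be chosen with asymptotic optimality, in the sense of Härdle and Marron (1985). The kernel is flat-top, and the loss is integrated squared error on an interval. The error has a known, positive characteristic function $f_\epsilon^{\rm ft}$ whose local order of decay is nondecreasing and polynomially bounded. Over a wide range of candidate bandwidths, optimal selection is possible if and only if
$$\log\{1/f_\epsilon^{\rm ft}(t)\}=o\big((\log t)^2/\log\log t\big).$$
This threshold lies strictly between ordinary smooth and supersmooth errors. Below it, a pairwise validation rule is optimal without any smoothness of the regression function. Otherwise, no estimator stays within a constant factor of the oracle for a topologically generic set of infinitely differentiable models. With normal errors, generically and along a subsequence of sample sizes, there is probability at least $1/2-o(1)$ that the oracle has nearly parametric loss while a given estimator misses any prescribed polynomial rate.

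## 1. Introduction

When a regressor is recorded with noise, kernel regression requires a deconvolution step, and the result depends heavily on the bandwidth. Without noise, bandwidth choice has a classical solution: cross-validation performs asymptotically as well as an oracle who knows the regression function (Härdle and Marron, 1985). This paper asks for which measurement errors such a guarantee can exist.

We observe an i.i.d. sample $\{Y_j,W_j\}_{j=1}^n$ from
$$Y=m(X)+U,\qquad E[U|X]=0,\qquad W=X+\epsilon,\tag{1}$$
where $X\in\mathbb R$ has unknown density $f$, and $\epsilon$ is independent of $(Y,X)$ with known law $P_\epsilon$ and characteristic function $f_\epsilon^{\rm ft}$. Write $u^{\rm ft}(t)=\int e^{\mathrm itx}u(x)dx$. For a kernel $K$, the estimator of Fan and Truong (1993) is $\hat m_h=\hat g_h/\hat f_h$, where
$$\hat g_h(x)=\frac1n\sum_{j=1}^nY_j\kappa_h(x-W_j),\quad \hat f_h(x)=\frac1n\sum_{j=1}^n\kappa_h(x-W_j),\quad \kappa_h(x)=\frac1{2\pi}\int e^{-\mathrm itx}\frac{K^{\rm ft}(th)}{f_\epsilon^{\rm ft}(t)}dt.$$
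Accuracy is measured on a compact interval, normalised to $\mathcal X=[0,1]$:
$$L(u)=\int_{\mathcal X}\{u(x)-m(x)\}^2f(x)dx,\qquad R_n(h)=L(\hat m_h).\tag{2}$$
A selector $\hat h$ is *asymptotically optimal* over a candidate set $H_n$ if
$$R_n(\hat h)\Big/\min_{h\in H_n}R_n(h)\xrightarrow{p}1.\tag{3}$$

Dong, Otsu and Taylor (2023) construct two selectors by deconvolving prediction errors. They prove $R_n(\hat h)\xrightarrow{p}0$ for ordinary smooth and supersmooth errors alike, and leave asymptotic optimality open. We determine when any selector can have this property. The relevant condition is
$$\log\frac1{f_\epsilon^{\rm ft}(t)}=o\left(\frac{(\log t)^2}{\log\log t}\right)\quad\text{as }t\to\infty.\tag{4}$$
Under the conditions of Section 2 on the error and the candidate bandwidths, we prove the following.

- If (4) holds, a pairwise version of their criterion satisfies (3). The regression function need not be continuous (Theorem 1).
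- If (4) fails and $K$ is flat-top, every estimator falls behind the oracle by an unbounded factor, for a generic set of smooth models (Theorem 2). This covers all bandwidth selectors, as well as estimators of any other form.
- For normal errors, the factor exceeds $n^{1-\eta}$ for any given $\eta>0$ (Theorem 3). A worst-case version holds for kernels that are not flat-top (Theorem 4).
- For flat-top kernels and every supersmooth error, the factor is at least a power of $n$, whichever compactly supported weight is used in the loss (Theorem 5).

Flat-top kernels are the kind that Dong, Otsu and Taylor (2023) use in their numerical work. With such a kernel, their question therefore has a negative answer for supersmooth errors, and no change of selector can repair it.

Other selectors for model (1) were proposed by Delaigle and Meister (2007), Delaigle and Hall (2008), and Delaigle, Hall and Meister (2008). Comte and Taupin (2007) and Chichignoud *et al.* (2017) obtain adaptive rates by tuning the numerator and denominator separately, which does not yield (3). For density deconvolution, optimality of cross-validation was studied by Hesse (1999) and Youndjé and Wells (2002). On the negative side, Tsybakov (2000) shows that adaptation can cost a logarithmic factor in severely ill-posed sequence models, and Lucka *et al.* (2018) show that particular unbiased risk criteria become unreliable as ill-posedness grows. We know of no earlier necessary and sufficient condition on the error for (3), or of a polynomial lower bound on the oracle ratio in this model that holds for all estimators.

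Section 2 presents the selector and the characterisation. Section 3 treats other kernels and other weights. Proofs and lemmas are in the Appendix.

## 2. Methodology

Define
$$\Omega(t)=\log\{1/f_\epsilon^{\rm ft}(t)\},\qquad \beta(t)=t\,\Omega'(t),$$
so that $\beta(t)$ is the local polynomial order of decay of $f_\epsilon^{\rm ft}$. Let $T_n$ solve $T_ne^{\Omega(T_n)}=\sqrt n/\log n$. This is the highest frequency that we allow the estimator to use.

**Assumption.**

- **(1):** *$f_\epsilon^{\rm ft}$ is real and positive, and $\Omega$ is continuously differentiable on $(0,\infty)$. On that set $\beta$ is nonnegative and nondecreasing. For some $C_0\ge1$, $\beta(t)\le C_0t^{C_0}$ for all $t\ge1$.*
- **(2):** *$E[Y^4]<\infty$ and $(1+E[Y^4|X=\cdot])f$ is bounded. The density $f$ is continuous and positive at every point of $\mathcal X$, and $Var(Y|X=\cdot)$ is bounded away from zero on $\mathcal X$.*
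- **(3):** *$K$ is even, $\int K=1$, and $(1+x^2)K(x)$ is bounded. $K^{\rm ft}$ is Lipschitz, and $[-1,1]$ is the smallest interval containing its support.*
- **(4):** *$H_n$ is nonempty and its cardinality is at most polynomial in $n$. For some $\delta\in(0,1)$, every $h\in H_n$ satisfies*
$$\exp\{(\log T_n)^\delta\}\le 1/h\le T_n.\tag{5}$$

Assumption (1) holds for the Laplace, symmetrised gamma, logistic, normal and symmetric stable laws, and is preserved by convolution. We call the error *ordinary smooth* if $\beta$ is bounded, and *supersmooth of order $\gamma>0$* if $\beta(t)\asymp t^\gamma$ as $t\to\infty$. Assumption (2) places no smoothness restriction on $m$. Assumption (3) allows kernels of finite or infinite order. As in Härdle and Marron (1985), Assumption (4) excludes very small and very large bandwidths. If $f_\epsilon^{\rm ft}(t)\asymp t^{-\beta_0}$, the range (5) eventually contains the usual bandwidth $n^{-1/(2p+2\beta_0+1)}$ for every smoothness $p>1/2$.

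### 2.1. Pairwise Validation

Let $g=mf$, $K_h=h^{-1}K(\cdot/h)$ and
$$\bar m_h=(K_h*g)/(K_h*f).$$
The criterion of Dong, Otsu and Taylor (2023) scores a fit $u$ by averaging $\int_{\mathcal X}\{Y_j-u(x)\}^2\kappa_b(x-W_j)dx$ over held-out observations, with one auxiliary bandwidth $b$. Up to a constant, its mean is $\int_{\mathcal X}(u-\bar m_b)^2(K_b*f)$. Thus $b$ must be small relative to the bandwidths being compared, but a very small $b$ makes the score noisy. We let $b$ depend on the pair being compared, and we taper the edges of $\mathcal X$.

Put $\ell=\log n$, $n_2=\lceil n/\ell\rceil$, $n_1=n-n_2$ and $k_n=\lceil5\ell\rceil$. Let $\tilde m_h=\tilde g_h/\tilde f_h$ be the estimator computed from the first $n_1$ observations. Let $w_a$ be the convolution of $1_{[a/2,1-a/2]}$ with $k_n$ copies of the uniform density on $[-a/(2k_n),a/(2k_n)]$. This standard cutoff function (see Hörmander, 1983, Chapter 1) takes values in $[0,1]$, vanishes outside $\mathcal X$, equals one on $[a,1-a]$, and satisfies
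$$\|w_a^{(j)}\|_\infty\le(2k_n/a)^j,\qquad j\le k_n.\tag{6}$$

For $h,h'\in H_n$, set $a=\min(h,h')/\ell^3$ and $b=\min(h,h')/\ell^5$. With $\mathbb S_b(x)=\frac1{2\pi}\int_{|t|\le1/b}e^{-\mathrm itx+\Omega(t)}dt$, define
$$\hat D(h,h')=\frac1{n_2}\sum_{j>n_1}\int w_a(x)\left[\{Y_j-\tilde m_h(x)\}^2-\{Y_j-\tilde m_{h'}(x)\}^2\right]\mathbb S_b(x-W_j)dx,$$
with the value zero if an integral does not exist. The selected bandwidth is
$$\hat h\in\operatorname*{argmin}_{h\in H_n}\ \max_{h'\in H_n}\hat D(h,h'),\tag{7}$$
and the final estimator $\hat m_{\hat h}$ uses all $n$ observations. Selection through pairwise comparisons is a familiar device; see Goldenshluger and Lepski (2011) and Baraud, Birgé and Sart (2017).

**Theorem 1.** *Under Assumptions (1)–(4) and condition (4), the selector (7) satisfies*
$$R_n(\hat h)\Big/\min_{h\in H_n}R_n(h)\xrightarrow{p}1.$$

The powers of $\ell$ are chosen to keep the proof short and are not tuned for finite samples. The theorem concerns (7). It makes no claim about the original leave-one-out and out-of-bag selectors.

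### 2.2. Necessity of the Condition

We add the following assumption.

**Assumption.**

- **(3'):** *$K$ is flat-top: $K^{\rm ft}=1$ on $[-c_K,c_K]$ for some $c_K\in(0,1)$.*

The kernel of McMurry and Politis (2004) satisfies Assumptions (3) and (3').

The lower bounds already hold in a very regular class of models. Let
$$f_*(x)=\frac1{2\pi}\left\{\frac{\sin^2x}{x^2}+\frac{\cos^2x}{(x-\pi/2)^2}\right\}.$$
This is a density with $f_*(x)\asymp(1+x^2)^{-1}$ and $|f_*^{(j)}|\le C_jf_*$ for all $j$. Its Fourier transform is supported in $[-2,2]$. Let $C_b^\infty$ be the space of functions with bounded derivatives of all orders $j\ge0$, under uniform convergence of each derivative. Define
$$\Theta=\left\{\theta=(m,f):\ m,\ f/f_*\in C_b^\infty,\ \ |m|\le\tfrac12,\ \ \tfrac12\le f/f_*\le2,\ \ \textstyle\int f=1\right\}.$$
Under $P_\theta$, $X$ has density $f$ and $Y\in\{-1,1\}$ has conditional mean $m(X)$. Every such model satisfies Assumption (2).

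With the topology inherited from $(m,f/f_*)$, $\Theta$ is a complete metric space. A property holds for *generic* $\theta$ if it holds on a countable intersection of dense open sets. By Baire's theorem, such a set is dense. Freedman (1965) used this notion to describe the failure of statistical procedures.

Let $H_n^\delta$ consist of the bandwidths $2^{-j}$ satisfying (5), and let
$$R_n^\delta=\min_{h\in H_n^\delta}R_n(h).$$
An *estimator* $\check m_n$ is any measurable, possibly randomised, function estimate based on the sample. It may depend on $P_\epsilon$.

**Theorem 2.** *Suppose that Assumptions (1), (3) and (3') hold and condition (4) fails. Then there is $\delta\in(0,1)$ such that, for every sequence of estimators $\check m_n$ and generic $\theta\in\Theta$,*
$$\limsup_{n\to\infty}P_\theta\Big(L(\check m_n)>\exp\{(\log T_n)^\delta\}\,R_n^\delta\Big)\ge\tfrac12.$$

Here and below, the generic set may depend on the estimator, but $\theta$ does not vary with $n$. Giving the oracle more bandwidths only lowers its loss, so the conclusion also holds for the oracle over all $h>0$.

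**Corollary 1.** *Under Assumptions (1), (3) and (3'), the following are equivalent.*

*(a) Condition (4) holds.*

*(b) For every sequence $H_n$ satisfying Assumption (4), some selector is asymptotically optimal under every distribution satisfying Assumption (2).*

*(c) For every $\delta\in(0,1)$, some estimator satisfies $L(\check m_n)=O_p(R_n^\delta)$ under every $\theta\in\Theta$.*

Indeed, (a) implies (b) by Theorem 1, (b) implies (c) on taking $H_n=H_n^\delta$, and (c) implies (a) by Theorem 2. So either the oracle is matched with constant one, or it is not matched with any constant.

Ordinary smooth errors satisfy (4), and supersmooth errors do not. For an intermediate example, take $\epsilon=\sum_{j\ge1}\exp(-j^s)\xi_j$ with $s>0$ and i.i.d. Laplace $\xi_j$. Then $\Omega(t)\asymp(\log t)^{1+1/s}$, so optimal selection is possible exactly when $s>1$. The boundary case $s=1$ is the stationary law of a first-order autoregression with Laplace innovations.

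The proof of Theorem 2 places a narrow bump in $m$ just outside $\mathcal X$, with only its foot inside. A small bandwidth reproduces the bump and a larger one removes it. Which is better on $\mathcal X$ depends on whether the foot is really present. When (4) fails, the foot can be removed, and $m$ adjusted outside $\mathcal X$, with no detectable effect on the data.

### 2.3. Normal Errors

For errors such as the normal, which has $\gamma=2$, the same adjustment can be made on the whole of $\mathcal X$.

**Theorem 3.** *Suppose that Assumptions (1), (3) and (3') hold and the error is supersmooth of order $\gamma>1$. For all $\delta,\eta\in(0,1)$, every sequence of estimators $\check m_n$, and generic $\theta\in\Theta$,*
$$\limsup_{n\to\infty}P_\theta\Big(L(\check m_n)>n^{-\eta}\ \text{ and }\ R_n^\delta<n^{-1+\eta}\Big)\ge\tfrac12.$$

This does not follow from the logarithmic minimax rates of Fan and Truong (1993), which say nothing about the oracle's loss at the models where an estimator does badly. In Theorem 3, a nearly parametric fit is among the $O(\log\log n)$ candidates, and the data cannot identify it.

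The constructions for Theorems 2 and 3 leave the design density unchanged. Both results therefore remain true, for generic $m$, when $f=f_*$ is known.

## 3. Generalizations

### 3.1. Other Kernels

Without Assumption (3'), the conclusion of Theorem 3 still holds in the worst case over $\Theta$, and now along the full sequence of sample sizes.

**Theorem 4.** *Suppose that Assumptions (1) and (3) hold and the error is supersmooth of order $\gamma>1$. For all $\delta,\eta\in(0,1)$ and every sequence of estimators $\check m_n$,*
$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta}P_\theta\Big(L(\check m_n)>n^{-\eta}\ \text{ and }\ R_n^\delta<n^{-1+\eta}\Big)\ge\tfrac12.$$

### 3.2. Other Weights

The preceding lower bounds use the edge of $\mathcal X$, so one might hope to avoid them with a smooth weight. For supersmooth errors this does not help. Let $\omega\ge0$ be bounded and compactly supported, with $\int\omega>0$. In this subsection, replace the loss in (2) by $L(u)=\int(u-m)^2f\omega$, and define $R_n^\delta$ accordingly.

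**Theorem 5.** *Suppose that Assumptions (1), (3) and (3') hold and $\limsup_{t\to\infty}\Omega(t)/(\log t)^2=\infty$. For every such $\omega$, every $\delta\in(0,1)$, every sequence of estimators $\check m_n$, and generic $\theta\in\Theta$,*
$$\limsup_{n\to\infty}P_\theta\big(L(\check m_n)>T_nR_n^\delta\big)\ge\tfrac12.$$
*If the error is supersmooth of any order $\gamma>0$, the factor $T_n$ can be replaced by $n^\rho$, where $\rho>0$ depends only on $P_\epsilon$ and $K$.*

The mechanism here is specific to regression with an unknown design. An oscillation in $f$ that is too fast to detect multiplies a slower oscillation in $m$. The product $mf$ then has a visible component at the difference of the two frequencies. The data cannot tell whether this component belongs to $m$, and hence whether it should be smoothed away.

We do not determine the exact threshold for smooth weights. The precise form of (4) is established for the loss (2) and the range (5).

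## Appendix A. Mathematical proofs

The letters $c,C$ denote positive constants that do not depend on $n$, $h$ or $T$. We write $\|\cdot\|$ for the norm of $L^2(\mathcal X)$ and $\|\cdot\|_2$ for that of $L^2(\mathbb R)$. The *spectrum* of a function is the support of its Fourier transform. We use Bernstein's derivative bound: a bounded $u$ with spectrum in $[-T,T]$ satisfies $\|u^{(j)}\|_\infty\le T^j\|u\|_\infty$. Define
$$N(u)^2=\int(1+x^2)\{(u*P_\epsilon)(x)\}^2dx=\frac1{2\pi}\left\{\|u^{\rm ft}e^{-\Omega}\|_2^2+\|(u^{\rm ft}e^{-\Omega})'\|_2^2\right\}.\tag{8}$$

Let $\Theta^\circ$ consist of those $(M,F)\in\Theta$ for which $M$ and $F/f_*$ have compact spectrum, $\sup|M|<1/2$, $\inf F/f_*>1/2$ and $\sup F/f_*<2$. This set is dense in $\Theta$. To see this, shrink $(m,f/f_*)$ slightly towards $(0,1)$, convolve both components with a narrow Fejér kernel, and renormalise the density. For a fixed $(M,F)\in\Theta^\circ$, let $[-B,B]$ contain the spectra of $M$ and $F$.

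### A.1. Proof of Theorem 1

Put $T=1/h$ and $v(h)=\|\kappa_h\|_2^2/n$. All bounds are uniform over $H_n$. Random bounds hold simultaneously with probability tending to one.

*Step 1: Use of condition (4).* By Lemma 1(i),
$$\beta(t)\le\Omega(t^2)/\log t=o(\log t/\log\log t).$$
Condition (4) also gives $\log T_n\ge c\sqrt\ell$, so $\log T\ge c\ell^{\delta/2}$ by (5). Hence $\ell=T^{o(1)}$ and $\log\ell\le C\log\log T$. Moreover $T\le\sqrt n$ and $\beta(T)\le\ell$ for large $n$.

Choose $c_1>0$ with $K^{\rm ft}\ge1/2$ on $[-2c_1,2c_1]$. Parseval's identity gives $\|\kappa_h\|_2^2\ge cTe^{2\Omega(c_1T)}$. On the other hand,
$$\Omega(T\ell^5)-\Omega(c_1T)\le\beta(T\ell^5)\log(\ell^5/c_1)=o(\log T).$$
Therefore, for large $n$,
$$\ell^{10}e^{2\Omega(T\ell^5)}/n\le T^{-1/2}v(h).\tag{9}$$
In particular, $v(h)\ge1/n$.

*Step 2: Reductions.* Let $\tau=n^{1/4}$. Since $E[Y^4]<\infty$, we have $P(\max_j|Y_j|>\tau)\to0$. Replacing $Y$ by $Y1\{|Y|\le\tau\}$ changes $m$ by $O(n^{-3/4})$ and $Var(Y|X)$ by $o(1)$, uniformly on $\mathcal X$. The truncated models thus satisfy Assumption (2) with constants free of $n$. Step 3 shows that their losses are at least $c/n$, so the change in $m$ alters each $R_n(h)$ by a factor $1+o(1)$. We may therefore assume $|Y|\le\tau$.

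By Assumption (2),
$$E[(1+Y^2)\psi(W)^2]\le C\|\psi\|_2^2\qquad\text{for all }\psi\in L^2(\mathbb R).\tag{10}$$
The functions $K_h*f$ and $K_h*g$ are uniformly bounded, and $K_h*f\to f$ uniformly on $\mathcal X$. Lemma 2, applied with $T_n$, then gives
$$|\tilde f_h|+|\tilde g_h|+|\hat f_h|+|\hat g_h|\le C\ \text{ on }\mathbb R,\qquad \min(\tilde f_h,\hat f_h)\ge c\ \text{ on }\mathcal X.\tag{11}$$

*Step 3: The size of the loss.* Let $\tilde R(h)=L(\tilde m_h)$. We show that
$$\tilde R(h)\ge cv(h),\qquad R_n(h)=\{1+o(1)\}\tilde R(h).\tag{12}$$

Let $\zeta_j\in L^2(\mathcal X)$ be the function $\kappa_h(\cdot-W_j)$ multiplied by one of $1$, $Y_j$ or $Y_j-m(\cdot)$. Then $\|\zeta_j\|\le C(1+|Y_j|)\|\kappa_h\|_2$. By (10) and Parseval's identity, $Var\langle\zeta_j,u\rangle\le Ce^{2\Omega(T)}$ whenever $\|u\|=1$.

Let $Z$ be the centred average of the $\zeta_j$ over either subsample, of size $n'\in\{n_1,n_2\}$. Apply Lemma 3 with $x$ a large multiple of $\ell$. By (9), its remainder term is at most
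$$C\left\{e^{\Omega(T)}\sqrt{\ell/n'}+\tau\ell\|\kappa_h\|_2/n'\right\}=o\big(\|\kappa_h\|_2/\sqrt{n'}\big).\tag{13}$$
A union bound over $H_n$ gives $\|Z\|\le C\|\kappa_h\|_2/\sqrt{n'}$. Each of $\hat g_h-\tilde g_h$ and $\hat f_h-\tilde f_h$ equals $n_2/n$ times a difference of two such averages. Together with (11), this yields
$$\|\hat m_h-\tilde m_h\|^2\le Cv(h)/\ell.\tag{14}$$

Now take the multiplier $Y_j-m(\cdot)$ and the first subsample. Conditioning on $(X,\epsilon)$ gives
$$n_1E\|Z\|^2\ge\int_{\mathcal X}E\big[Var(Y|X)\kappa_h^2(x-W)\big]dx\ge c\,P(|\epsilon|\le1/4)\int_{|x|\le1/4}\kappa_h^2(x)dx.$$
The probability is positive, because $E[(1-4|\epsilon|)_+]$ is the integral of $f_\epsilon^{\rm ft}>0$ against a Fejér kernel.

To bound the last integral, split $\kappa_h^{\rm ft}$ using a fixed smooth cutoff that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The inner part is bounded in $L^2$. The outer part vanishes on $[-1,1]$ and has derivative at most $C\ell e^{\Omega(T)}/|t|$ in absolute value. Parseval's identity and (9) give
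$$\int_{|x|>1/4}\kappa_h^2\le C\ell^2e^{2\Omega(T)}=o(\|\kappa_h\|_2^2).$$
Thus $E\|Z\|^2\ge cv(h)$. Also $E\|Z\|^4\le C(E\|Z\|^2)^2+Cn_1^{-3}E\|\zeta_1\|^4\le Cv(h)^2$. Hölder's inequality gives $E\|Z\|\ge c\sqrt{v(h)}$, and then Lemma 3 and (13) give $\|Z\|^2\ge cv(h)$.

Write $\tilde g_h-m\tilde f_h=z_h+Z$ with $z_h$ deterministic. Let $u_h$ be a deterministic unit vector of which $z_h$ is a multiple. By Lemma 3 and (13), $\langle Z,u_h\rangle^2=o(v(h))$. Hence, using (11),
$$\tilde R(h)\ge c\|z_h+Z\|^2\ge c\{\|Z\|^2-\langle Z,u_h\rangle^2\}\ge cv(h).$$
This and (14) prove (12).

*Step 4: One comparison.* Since $\hat D$ is antisymmetric, take $h\le h'$. Put
$$d=\tilde m_h-\tilde m_{h'},\qquad q=\tilde m_h+\tilde m_{h'},\qquad Q=\tilde R(h)+\tilde R(h').$$
Then $\|d\|^2+\|q-2m\|^2\le CQ$ and $Q\ge cv(h)\ge c/n$. Furthermore,
$$\tilde R(h)-\tilde R(h')=\int_{\mathcal X}d\,(q-2m)f.$$

By (11) and Bernstein's derivative bound, $d$ and $q$ extend holomorphically, with modulus at most $C$, to the complex $c/T$-neighbourhood of $\mathcal X$. Cauchy's estimate gives
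$$|d^{(j)}|+|(dq)^{(j)}|\le Cj!(CT)^j\quad\text{on }\mathcal X,\ \text{ for all }j\ge0.\tag{15}$$
On any interval $I\subset\mathcal X$ of length $c/T$, with $c$ small, $d$ is therefore within $C2^{-k_n}\le Cn^{-3}$ of a polynomial $P$ of degree $k_n$. Expansion in Legendre polynomials gives $\sup_I|P|\le(k_n+1)|I|^{-1/2}\|P\|_{L^2(I)}$. It follows that $\sup_{\mathcal X}|d|\le C\ell\sqrt{TQ}$. Since $a=1/(T\ell^3)$,
$$\left|\int_{\mathcal X}(1-w_a)\,d\,(q-2m)f\right|\le C\sqrt a\,\ell\sqrt{TQ}\,\sqrt Q=CQ/\sqrt\ell.\tag{16}$$

Let $\psi_1=w_ad$ and $\psi_2=w_adq$, extended by zero, so that $\|\psi_i\|_2^2\le CQ$. Let $\Pi$ be the projection onto frequencies $|t|\le1/b=T\ell^5$. By (6), (15) and Leibniz's rule, $\|\psi_i^{(k_n)}\|_2\le C(CT\ell^4)^{k_n}$. Consequently,
$$\|\psi_i-\Pi\psi_i\|_2\le C(C/\ell)^{k_n}\le n^{-2}.\tag{17}$$

Conditionally on the first subsample, $\hat D(h,h')$ is an average of i.i.d. copies of
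$$\xi=(\psi_2*\mathbb S_b)(W)-2Y(\psi_1*\mathbb S_b)(W).$$
Their mean is $\int\{(\Pi\psi_2)f-2(\Pi\psi_1)g\}$. As $f,g\in L^2(\mathbb R)$, (16) and (17) show that this mean equals $\tilde R(h)-\tilde R(h')+o(Q)$. By (10), Parseval's identity and the Cauchy–Schwarz inequality,
$$E[\xi^2]\le Ce^{2\Omega(T\ell^5)}Q,\qquad|\xi|\le C\tau\sqrt{T\ell^5}\,e^{\Omega(T\ell^5)}\sqrt Q.$$
Apply the scalar bound in Lemma 3 conditionally, with a union bound over pairs. Since $\tau\sqrt T\le\sqrt n$, the deviation of $\hat D(h,h')$ from its mean is at most
$$C\ell^5e^{\Omega(T\ell^5)}\sqrt{Q/n}\le CT^{-1/4}\sqrt{v(h)Q}=o(Q),$$
where we used (9). Hence, for some deterministic $\eta_n\to0$ and all pairs,
$$\big|\hat D(h,h')-\{\tilde R(h)-\tilde R(h')\}\big|\le\eta_n\{\tilde R(h)+\tilde R(h')\}.\tag{18}$$

*Step 5: Conclusion.* Let $h^*$ minimise $\tilde R$ over $H_n$. By (18), $\max_{h'}\hat D(h^*,h')\le2\eta_n\tilde R(h^*)$. The definition (7) then gives
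$$(1-\eta_n)\tilde R(\hat h)-(1+\eta_n)\tilde R(h^*)\le\hat D(\hat h,h^*)\le2\eta_n\tilde R(h^*).$$
So $\tilde R(\hat h)/\tilde R(h^*)\xrightarrow{p}1$, and (12) completes the proof. □

### A.2. Proof of Theorem 2

Fix $(M,F)\in\Theta^\circ$. We construct a hard pair, in the sense of Lemma 6, that converges to it.

By Lemma 1(i) and monotonicity of $\beta$, the failure of (4) gives $c_0>0$ and a sequence of powers of two $T\to\infty$ along which
$$\beta:=\beta(T)\ge c_0\log T/\log\log T.$$
Set $A=\{8+C_0(C_0+2)\}/c_0$ and $\delta=1/(A+3)$. These depend only on $P_\epsilon$. Define
$$k=\lceil\beta\rceil+2,\quad S=\frac{c_KT}4,\quad a=\frac1{T(\log T)^A},\quad r=\frac{9(\log T)^2}{S^2a},$$
$$\alpha=e^{-2Sr-4k},\qquad n=\lceil T^2e^{2\Omega(T)}\alpha^{-2}\rceil.$$
Then $S\sqrt{ar}=3\log T$, $Sr\asymp(\log T)^{A+2}$, $Sa\to0$, and eventually $a\le r$.

Let $h_1=1/T$, and let $1/h_0$ be the power of two in $(S/4,S/2]$. Lemma 1(ii) gives $T\le T_n$ and $\log T_n\le C(\log T)^{A+2}$. Hence
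$$\rho_n:=\exp\{(\log T_n)^\delta\}=T^{o(1)},$$
and $h_0,h_1\in H_n^\delta$ for large $T$.

*The bump.* Following the limiting Dolph–Chebyshev window of van der Maas (1954), put
$$d(x)=\alpha\cos(2Sx)\cos\!\Big(S\sqrt{(x-a)(x-a+2r)}\Big).$$
The last factor is entire of exponential type $S$ and bounded on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, $d$ has spectrum in $\{S\le|t|\le3S\}$.

The quadratic under the root is at least $-r^2$ everywhere, at least $-4ar$ on $[-a,\infty)$, and nonnegative on $[a,\infty)$. Therefore
$$|d|\le\alpha e^{Sr}\text{ on }\mathbb R,\qquad|d|\le\alpha T^6\text{ on }[-a,\infty),\qquad|d|\le\alpha\text{ on }[a,\infty).\tag{19}$$
On $[0,a/2]$ the quadratic is at most $-ar/2$, so $d\ge\alpha T^{3/\sqrt2}/4$ there. Since $3\sqrt2>4$, for large $T$,
$$\int_0^{a/2}d^2\ge\alpha^2T^3.\tag{20}$$

*The two models.* Fix a smooth $\chi$ with values in $[0,1]$ that equals one on $[0,1]$ and is supported in $[-1,2]$. Let $p$ be given by Lemma 5 for $u(x)=F(x)d(x)\chi(x/a)$. Define $\theta_i=(m_i,F)$ by
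$$m_1=M+d,\qquad m_0=M+d-p/F.$$
By (19), Bernstein's derivative bound and Lemma 5, the $j$th derivatives of $m_i-M$ are bounded by
$$C_j22^ka^{-j}\alpha e^{Sr}\le C_ja^{-j}e^{-Sr}\to0.$$
Hence $\theta_i\in\Theta$ for large $T$, and $\theta_i\to(M,F)$. On $\mathcal X$ we have
$$m_1-m_0=d\,\chi(\cdot/a),\qquad|m_0-M|=|d|\{1-\chi(\cdot/a)\}\le\alpha.\tag{21}$$

*Indistinguishability.* In Lemma 5, $\lambda=k(\log T)^A/(4e)$. For large $T$ we have $T\lambda\le T^{C_0+2}$ and
$$(22/\lambda)^\beta\le(\log T)^{-A\beta}\le T^{-Ac_0}.$$
Also $\|u\|_\infty\le C\alpha T^6$ and $\sqrt n\le2Te^{\Omega(T)}/\alpha$. Thus
$$\sqrt n\,N(p)\le CT^{7+C_0(C_0+2)-Ac_0}=C/T.$$
By Lemma 4, the total variation distance between the two laws of the sample tends to zero.

*The oracle.* The spectrum of $Fd$ lies in $\{S-B\le|t|\le3S+B\}$, while those of $F$ and $FM$ lie in $[-2B,2B]$. Under $\theta_1$, Assumption (3') therefore gives, exactly,
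$$K_{h_i}*F=F,\qquad\bar m_{h_1}=m_1,\qquad\bar m_{h_0}=M.\tag{22}$$
By Lemma 2, $\hat m_{h_1}-m_1$ and $\hat m_{h_0}-M$ are $O_p(\alpha)$ uniformly on $\mathcal X$ under $\theta_1$. By indistinguishability, the same holds under $\theta_0$. In view of (21), $R_n(h_i)=O_p(\alpha^2)$ under $\theta_i$.

By (20) and (21), Lemma 6 now applies with $\Delta=c\alpha^2T^3$, $\Delta'=\alpha^2T$ and $O_n=\{(x,y):x>\rho_ny\}$. □

### A.3. Proof of Theorems 3 and 4

For Theorem 3, fix $(M,F)\in\Theta^\circ$. For Theorem 4, take $(M,F)=(0,f_*)$, and let $c_K>0$ be any constant with $K^{\rm ft}\ge1/2$ on $[-c_K,c_K]$.

We use Lemma 5 with $a=1$. Then $\beta=\beta(T)\asymp T^\gamma$, $k=\lceil\beta\rceil+2$ and $\lambda=k/(4eT)\asymp T^{\gamma-1}$. For each large $n$, let $T$ be the smallest of $2,4,8,\dots$ with $\lambda^{2\beta}\ge n$. Minimality gives $T^\gamma\log T\asymp\log n$, so
$$k\asymp\Omega(T)\asymp\log n/\log\log n.\tag{23}$$
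Define $S,h_0,h_1,\chi$ as in Section A.2. By (23), $T\le T_n$. Since $T_n\le C(\log n)^{1/\gamma}$, we also have $\log T\sim\log T_n$. Hence $h_0,h_1\in H_n^\delta$.

Let $d(x)=e^{-4k}\cos(2Sx)$, and compute $\bar m_{h_i}$ under the reference model $\theta_*=(M+d,F)$. In the setting of Theorem 3, the argument for (22) gives $\bar m_{h_0}=M$ and $\bar m_{h_1}=M+d$. In the setting of Theorem 4, the compact spectrum of $F$ and the Lipschitz property of $K^{\rm ft}$ give, uniformly on $[-1,2]$,
$$K_{h_i}*F=F+O(1/T),\qquad\bar m_{h_0}=0,\qquad\bar m_{h_1}=K^{\rm ft}(c_K/2)\,d+O(e^{-4k}/T).$$
In both settings $\|\bar m_{h_1}-\bar m_{h_0}\|^2\ge ce^{-8k}$. Moreover, the functions
$$u_i=F(\bar m_{h_i}-M-d)\chi$$
satisfy $\|u_i^{(j)}\|_\infty\le C_jT^je^{-4k}$.

Let $p_i$ be given by Lemma 5 for $u_i$, and put $\theta_i=(m_i,F)$ with $m_i=M+d+p_i/F$. Then $m_i=\bar m_{h_i}$ on $\mathcal X$. Since $22<e^4$, we have $\theta_i\to(M,F)$ in $\Theta$, and
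$$\sqrt n\,N(p_i)\le\lambda^\beta N(p_i)\le C(T\lambda)^{C_0}22^\beta e^{-4k}\to0.$$
By Lemma 4, the laws of the sample under $\theta_0$, $\theta_1$ and $\theta_*$ are within $o(1)$ of each other in total variation. Lemma 2, applied under $\theta_*$, therefore shows that $R_n(h_i)=O_p(T^2e^{2\Omega(T)}/n)$ under $\theta_i$.

Take $\Delta=ce^{-8k}$ and $\Delta'=T^3e^{2\Omega(T)}/n$. By (23), $\Delta=n^{-o(1)}$ and $\Delta'=n^{-1+o(1)}$. We have a hard pair, defined for all large $n$, for $O_n=\{(x,y):x>n^{-\eta},\ y<n^{-1+\eta}\}$. Lemma 6(i) gives Theorem 4, and Lemma 6(ii) gives Theorem 3. □

### A.4. Proof of Theorem 5

Fix $(M,F)\in\Theta^\circ$. By Lemma 1(i), there is a sequence of powers of two $T\to\infty$ with $\beta(T)/\log T\to\infty$. Choose $t_0\in(1-c_K/8,1)$ with $K^{\rm ft}(t_0)\ne0$. Put
$$S=t_0T,\quad\Lambda=c_KT/4,\quad\mu=1+c_K/10,\quad\eta=\mu^{-\beta(T)/4},\quad n=\lceil T^2e^{2\Omega(T)}\eta^{-6}\rceil.$$
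Then $\eta T^j\to0$ for every $j$. Lemma 1(ii) with $\alpha=\eta^3$ gives $T\le T_n\le3T$. Hence $h_1=1/T$ and $h_0=2/T$ belong to $H_n^\delta$.

Define complex functions $F_i$ by
$$K_{h_i}*(Fe^{\mathrm iS\cdot})(x)=e^{\mathrm iSx}F_i(x).$$
Their spectra lie in $[-B,B]$. For large $T$ we have $F_0=0$, and $F_1=K^{\rm ft}(t_0)F+O(1/T)$ uniformly. Both $f_*$ and $|K|$ are bounded by multiples of the Cauchy density, and the Cauchy family is closed under convolution. Therefore
$$|F_i^{(j)}|\le|F^{(j)}|*|K_{h_i}|\le C_jf_*.$$

Set
$$M_1=M+\eta\cos(\Lambda x),\qquad G=F\{M_1+\eta^2\cos(Sx)\},\qquad p_i=2\eta\operatorname{Re}\{e^{\mathrm i(S+\Lambda)x}(F-F_i)\},$$
and define $\theta_i=(m_i,f_i)$ by
$$f_i=F+p_i,\qquad m_i=M_1+\eta^2\operatorname{Re}(e^{\mathrm iSx}F_i)/f_i.$$
The spectrum of $p_i$ excludes zero, so $\int f_i=1$. The $j$th derivatives of $p_i/f_*$ and $m_i-M$ are $O(\eta T^j)$. Hence $\theta_i\in\Theta$ for large $T$, and $\theta_i\to(M,F)$.

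Let $g_i=m_if_i$. Expanding $\eta\cos(\Lambda x)p_i$, we find that the terms at frequency $S$ cancel in $g_i-G$:
$$g_i-G=Mp_i+\eta^2\operatorname{Re}\{e^{\mathrm i(S+2\Lambda)x}(F-F_i)\}.$$
Thus $f_i-F$ and $g_i-G$ are bounded by $C\eta f_*$ and have spectrum in $\{\mu T\le|t|\le2T\}$. On that set, Lemma 1(i) gives $e^{-\Omega(t)}\le\eta^4e^{-\Omega(T)}$. By (8) and Assumption (1),
$$\sqrt n\{N(f_1-f_0)+N(g_1-g_0)\}\le C\sqrt n\,T^{C_0}\eta^5e^{-\Omega(T)}\le CT^{C_0+1}\eta^2\to0.$$
By Lemma 4, the two laws of the sample are within $o(1)$ in total variation.

The same spectral facts give $K_{h_i}*f_i=F$ and $K_{h_i}*g_i=K_{h_i}*G$. Assumption (3') gives $K_{h_i}*(FM_1)=FM_1$. So, under $\theta_i$,
$$\bar m_{h_i}=M_1+\eta^2\operatorname{Re}(e^{\mathrm iSx}F_i)/F=m_i+O(\eta^3).$$
Lemma 2 now gives $R_n(h_i)=O_p(\eta^6)$ under $\theta_i$.

Uniformly on the support of $\omega$,
$$m_1-m_0=\eta^2\{K^{\rm ft}(t_0)\cos(Sx)+o(1)\}.$$
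By the Riemann–Lebesgue lemma, we may take $\Delta=c\eta^4$ and $\Delta'=\eta^{11/2}$ in Lemma 6. For large $T$, $\Delta/\Delta'>\eta^{-1}\ge T_n$. Taking $O_n=\{(x,y):x>T_ny\}$ proves the first claim.

For a supersmooth error, $\Omega(T)+\log T\le C\beta(T)$. Hence $\log n\le C\beta(T)$, and $\eta^{-1}\ge n^\rho$ for some $\rho>0$ depending only on $P_\epsilon$ and $K$. Taking $O_n=\{(x,y):x>n^\rho y\}$ proves the second claim. □

### A.5. Lemmas

Assumptions (1) and (3) are in force throughout.

**Lemma 1.** *(i) For all $t,T>0$,*
$$\Omega(t)\ge\Omega(T)+\beta(T)\log(t/T).$$
*In particular, $\Omega(T)\le\Omega(1)+\beta(T)\log T$.*

*(ii) Let $T\to\infty$, let $\alpha>0$ satisfy $\alpha T^j\to0$ for every $j$, and let $n=\lceil T^2e^{2\Omega(T)}\alpha^{-2}\rceil$. Then eventually*
$$T\le T_n\le T(2/\alpha)^{1/\{1+\beta(T)\}}.$$

*Proof.* The function $s\mapsto\Omega(e^s)$ has nondecreasing derivative $\beta(e^s)$. It is therefore convex, which gives (i).

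By (i), $\Omega(T)$ grows at most polynomially, so $\alpha\log n\to0$. Hence eventually
$$Te^{\Omega(T)}\le\alpha\sqrt n\le T_ne^{\Omega(T_n)}\le2Te^{\Omega(T)}/\alpha.$$
The first two inequalities give $T\le T_n$. The last, together with (i), gives $(T_n/T)^{1+\beta(T)}\le2/\alpha$. □

**Lemma 2.** *With $C$ depending only on $K$ and $E[Y^2]$,*
$$E\Big[\sup_{h\ge1/T}\big\{\|\hat f_h-K_h*f\|_\infty+\|\hat g_h-K_h*g\|_\infty\big\}\Big]\le CTe^{\Omega(T)}/\sqrt n.$$
*In particular, consider a sequence of models in $\Theta$ and bandwidths $h\ge1/T$ along which this bound tends to zero. Then $\hat m_h-\bar m_h=O_p(Te^{\Omega(T)}/\sqrt n)$, uniformly on any set where $K_h*f$ stays bounded away from zero.*

*Proof.* By Fourier inversion, the term involving $g$ is at most
$$Ce^{\Omega(T)}\int_{-T}^T\Big|\frac1n\sum_{j=1}^nY_je^{\mathrm itW_j}-E[Ye^{\mathrm itW}]\Big|dt$$
for all $h\ge1/T$. The integrand has expectation at most $(E[Y^2]/n)^{1/2}$. For the term involving $f$, replace $Y$ by one. The last claim follows from
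$$\hat m_h-\bar m_h=\{(\hat g_h-K_h*g)-\bar m_h(\hat f_h-K_h*f)\}/\hat f_h.\qquad\square$$

**Lemma 3.** *[Massart, 2000, Theorem 4, and Bernstein's exponential inequality] Let $\zeta_1,\dots,\zeta_{n'}$ be i.i.d. in a separable Hilbert space, with $\|\zeta_1\|\le J$ and $\sup_{\|u\|=1}Var\langle\zeta_1,u\rangle\le\sigma^2$. Let $Z$ be their centred average. There is a universal constant $C$ such that, for $x>0$ and $r_x=C(\sigma\sqrt{x/n'}+Jx/n')$,*
$$P\Big(\big|\|Z\|-E\|Z\|\big|>\tfrac12E\|Z\|+r_x\Big)\le2e^{-x}.$$
*Also, $P(|\langle Z,u\rangle|>r_x)\le2e^{-x}$ for each fixed unit vector $u$.*

**Lemma 4.** *For $(m,f),(m',f')\in\Theta$, the total variation distance between the two laws of the sample is at most*
$$C\sqrt n\,\{N(f-f')+N(mf-m'f')\}.$$

*Proof.* The density of $(Y,W)$ at $(y,x)$ is $\frac12\{(f+ymf)*P_\epsilon\}(x)$. It is at least $\frac18(f_**P_\epsilon)(x)\ge c/(1+x^2)$. The $\chi^2$ divergence for one observation is therefore at most $C\{N(f-f')^2+N(mf-m'f')^2\}$. This dominates the Kullback–Leibler divergence, which adds over observations. Pinsker's inequality completes the proof. □

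The next lemma hides a perturbation by matching its moments outside $\mathcal X$. Moment matching is a standard source of lower bounds; see Lepski, Nemirovski and Spokoiny (1999).

**Lemma 5.** *Let $T\ge1$, $\beta=\beta(T)\ge C_0$, $k=\lceil\beta\rceil+2$ and $0<a\le1$. Suppose that $\lambda=k/(4eaT)\ge1$. For each smooth $u$ supported in $[-a,2a]$, there is a smooth $p$ supported in $[-5a,2a]$ such that $p=u$ on $[0,\infty)$,*
$$\|p^{(j)}\|_\infty\le2\cdot22^k\|u^{(j)}\|_\infty\ \text{ for all }j\ge0,\qquad N(p)\le C(T\lambda)^{C_0}(22/\lambda)^\beta e^{-\Omega(T)}\|u\|_\infty.$$

*Proof.* For $j=0,\dots,k-1$, let $x_j=3a+ja/k$ and $c_j=\prod_{i\ne j}x_i/(x_i-x_j)$. Lagrange interpolation gives $\sum_jc_jP(x_j)=P(0)$ for every polynomial $P$ of degree less than $k$. Since $k^{k-1}/(k-1)!\le e^{k-1}$,
$$\sum_j|c_j|\le\sum_j\frac{(4k)^{k-1}}{j!(k-1-j)!}=\frac{(8k)^{k-1}}{(k-1)!}\le22^k.$$
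Put
$$p(x)=u(x)-\sum_jc_ju(x+x_j).$$
The translates are supported in $[-5a,-a]$, which proves all claims except the bound on $N(p)$.

We have $p^{\rm ft}=u^{\rm ft}\nu$, where $\nu(t)=1-\sum_jc_je^{-\mathrm itx_j}$. Expand the exponentials in $\nu$ and $\nu'$ to degree $k-2$. The polynomial terms cancel by the interpolation identity. Writing $T'=\lambda T$, each Taylor remainder is at most $(4a|t|)^{k-1}/(k-1)!\le(|t|/T')^{k-1}$. Combining this with the trivial bounds gives
$$|\nu(t)|+|\nu'(t)|\le C22^k\min(1,|t|/T')^{k-1}.$$

For $t>0$, Assumption (1) and Lemma 1(i) give
$$1+\Omega'(t)\le C\max(t^{-1},t^{C_0}),\qquad e^{-\Omega(t)}\le\lambda^{-\beta}e^{-\Omega(T)}(T'/t)^\beta.$$
Using $k-1-\beta\ge1$ when $t\le T'$, and $\beta\ge C_0$ when $t\ge T'$, we obtain
$$\min(1,t/T')^{k-1}(T'/t)^\beta\max(t^{-1},t^{C_0})\le(T')^{C_0}.$$
Negative $t$ is handled by symmetry. Hence $\nu e^{-\Omega}$ and its derivative are bounded by $C(T')^{C_0}(22/\lambda)^\beta e^{-\Omega(T)}$. The result follows from (8), since $\|u^{\rm ft}\|_2+\|(u^{\rm ft})'\|_2\le C\|u\|_\infty$. □

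For the final lemma, let the loss have a weight $\omega$ as in Section 3.2; this includes $\omega=1_{\mathcal X}$. Fix $\delta$ and open sets $O_n\subset[0,\infty]^2$. Consider two models $\theta_i=(m_i,f_i)\in\Theta$ that depend on $n$, along a sequence $n\to\infty$. They form a *hard pair* if there are numbers $\Delta,\Delta'$, also depending on $n$, such that:

- the total variation distance between the two laws of the sample tends to zero;
- $\int(m_1-m_0)^2\min(f_0,f_1)\,\omega\ge4\Delta$;
- $P_{\theta_i}(R_n^\delta\le\Delta')\to1$ for $i=0,1$;
- $[\Delta,\infty]\times[0,\Delta']\subset O_n$.

**Lemma 6.** *Let $\check m_n$ be any sequence of estimators, and put $\pi_n(\theta)=P_\theta\{(L(\check m_n),R_n^\delta)\in O_n\}$.*

*(i) Along a hard pair, $\liminf\max_{i=0,1}\pi_n(\theta_i)\ge1/2$.*

*(ii) If every element of $\Theta^\circ$ is the common limit of a hard pair, then $\limsup_n\pi_n(\theta)\ge1/2$ for generic $\theta\in\Theta$.*

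*Proof.* Write $L_\theta$ for the loss under $\theta$. For every $u$ we have $L_{\theta_0}(u)+L_{\theta_1}(u)\ge2\Delta$. The two events $\{L_{\theta_i}(\check m_n)\ge\Delta\}$ therefore cover the sample space, and
$$\sum_{i=0,1}P_{\theta_i}\{L_{\theta_i}(\check m_n)\ge\Delta\}\ge1-o(1).$$
The last two properties of a hard pair now give (i).

For each fixed measurable $u$, the map $\theta\mapsto L_\theta(u)\in[0,\infty]$ is continuous. Indeed, it is finite and continuous if $\int u^2\omega<\infty$, and identically infinite otherwise. Since $H_n^\delta$ is finite and $O_n$ is open, the indicator of the event defining $\pi_n$ is lower semicontinuous in $\theta$ at each sample point. The law of the sample is continuous in $\theta$ in total variation. By Fatou's lemma, $\pi_n$ is lower semicontinuous.

It follows that the sets
$$\mathcal U_j=\bigcup_{n\ge j}\{\theta:\pi_n(\theta)>1/2-1/j\}$$
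are open. By (i), the closure of each contains $\Theta^\circ$, so each is dense. On their intersection, $\limsup_n\pi_n\ge1/2$. □
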